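\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\wtO}{\widetilde O}

\title{Dynamic $k$-Median with Explicit Assignments:\\
Labels Versus Reassignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fully dynamic metric $k$-median in which each of at most $n$
unit-weight clients must carry one of $m\ge k$ cluster labels, and the
clusters must cost at most a sufficiently large constant times the
$k$-median optimum. For fixed $k\ge2$ and $m$, we show that the optimal
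number of client reassignments per update is $\Theta(n^{1/h})$, where
$h=\lfloor(m-1)/(k-1)\rfloor$. For $m=\lfloor ck\rfloor$, with $c>1$ a
fixed non-integer and $k$ and $n/k$ large, it is
$\Theta((n/k)^{1/\lfloor c\rfloor})$. The lower bounds are amortized and
hold offline, on the line, at polynomial aspect ratio. The matching upper
bounds are deterministic and worst-case. For $k\ge\log n$ and
$k\log^4n\le m\le n$, the optimal amortized number is
$\Theta(\log\min\{n/k,\log2\Delta\}/\log(m/k))$ up to an additive
constant, where $\Delta$ is the aspect ratio. In particular, the
polylogarithmic recourse known for centers cannot be obtained for
assignments with $O(k)$ clusters.
\end{abstract}

\part{Overview and Main Results}

\section{Introduction}

A solution to metric $k$-median consists of $k$ centers and an assignment
of the clients to them. Its cost is the total distance from the clients
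to their assigned centers. When clients arrive and depart, both parts of
the solution may have to change.

The centers can be kept stable. Following the amortized algorithms
of~\cite{BCGLP24,BCF25}, Fan~\cite{Fan26} maintains a constant
approximation with $\wtO(k)$ time and $O((1+\log\Delta)^3)$ center changes
in every update. That paper closes by noting that it does not maintain
assignments, since reporting all of them would be too expensive.

One could hope to report only the assignments that change, and to keep
their number small by allowing approximate assignments and extra clusters.
Indeed, the summary in~\cite{Fan26} stores an explicit partition into
$\wtO(k)$ clusters. In this paper, we measure what extra clusters can buy.
No constant multiple of $k$ clusters gives polylogarithmically many
reassignments. With $k\operatorname{polylog}n$ clusters, the answer
depends doubly logarithmically on the aspect ratio.

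\subsection{Model and Main Results}

We use the update model of~\cite{Fan26}. The metric $(X,d)$ is fixed, its
nonzero distances lie in $[1,\Delta]$, and past locations can still be
queried. The client multiset starts empty. Update $t$ inserts or deletes
one unit-weight client and produces $P_t$, with $|P_t|\le n$. Every
insertion creates a new client. Let $\OPT_k(P)$ be the optimal cost with
$k$ centers at client locations, and $F_k(P)\le\OPT_k(P)$ the optimal cost
with $k$ centers anywhere in $X$. Throughout, $k\ge2$ and logarithms are
binary.

After each update, the algorithm gives every client a \emph{label} in
$\{1,\dots,m\}$ and every used label a center. It is
\emph{$\alpha$-approximate} if the total distance from the clients to the
centers of their labels is always at most $\alpha\OPT_k(P_t)$. A
\emph{reassignment} occurs when a client in $P_{t-1}\cap P_t$ changes its
label. The first label of a client is free, and so is moving the center of
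a label. An algorithm makes $r$ \emph{amortized} reassignments if it makes
at most $rT$ during the first $T$ updates, for every $T$.

Centers may lie anywhere in $X$. Replacing each center by the nearest
client with its label at most doubles every connection distance, so our
upper bounds also hold with centers at current clients. Each lower bound
uses one fixed update sequence and applies to every sequence of
$\alpha$-approximate labelings of it. It therefore holds offline, and for
a randomized algorithm on every execution in which the approximation
succeeds.

\begin{theorem}[Few labels]\label{thm:few}
Write $m-1=h(k-1)+s$ with $h\ge1$ and $0\le s\le k-2$, and let
$n\ge2^{h+1}k$.
\begin{enumerate}[label=(\roman*)]
\item For every $\alpha\ge1$, every $\alpha$-approximate algorithm makes
at least
\[
 \frac{k-1-s}{8h(k-1)}\Bigl(\frac nk\Bigr)^{1/h}
\]
amortized reassignments on an instance on the line with aspect ratio
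$(\alpha n)^{O(h)}$.
\item In every metric, a deterministic $O(1)$-approximate algorithm makes
\[
 O\Bigl(h\Bigl(\frac n{s+1}\Bigr)^{1/h}+k\Bigr)
\]
reassignments per update in the worst case. The term $k$ can be dropped
if $s\ge2h$. All hidden constants are absolute.
\end{enumerate}
\end{theorem}

Thus every $k-1$ additional labels buy one more root of $n$.

\begin{corollary}[The reassignment exponent]\label{cor:exponent}
Let $\alpha$ be a sufficiently large constant, and let the aspect ratio be
unrestricted or a sufficiently large polynomial in $n$. The optimal number
of reassignments per update, amortized or worst-case, is
\begin{enumerate}[label=(\roman*)]
\item $\Theta\bigl(n^{1/\lfloor(m-1)/(k-1)\rfloor}\bigr)$ for fixed
$m\ge k\ge2$;
\item $\Theta\bigl((n/k)^{1/\lfloor c\rfloor}\bigr)$ for
$m=\lfloor ck\rfloor$, where $c>1$ is a fixed non-integer and $k$ and
$n/k$ are large enough in terms of $c$.
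\end{enumerate}
\end{corollary}

Both parts follow by substitution. In (ii), we have $h=\lfloor c\rfloor$
and $s=(c-h)k+O(c)$. Once $m/k$ exceeds $\log n$, the obstruction behind
Theorem~\ref{thm:few} disappears and a different one remains.

\begin{theorem}[Many labels]\label{thm:many}
Let $n$ be sufficiently large and $k\log^4n\le m\le n$. Put
\[
 J=\min\{n/k,\ \log(2\Delta)\},\qquad \rho=\frac{\log J}{\log(m/k)}.
\]
\begin{enumerate}[label=(\roman*)]
\item If $k\ge\log n$ and $1\le\alpha\le n$, every $\alpha$-approximate
algorithm makes at least $\rho/6-1$ amortized reassignments on an
insertion-only instance on the line with aspect ratio at most $\Delta$.
\item In every metric of aspect ratio at most $\Delta$, a deterministic
$O(1)$-approximate algorithm makes $O(1+\rho)$ amortized reassignments
under insertions and deletions.
\end{enumerate}
\end{theorem}

Our algorithms take polynomial time per update. We do not claim $\wtO(k)$
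time or small center recourse for them. Section~\ref{sec:means} extends
the reassignment bounds to $k$-means.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Maintained object & Changes per update & Type\\
\midrule
\cite{BCF25} & $k$ centers & $O(\log^2\Delta)$ & Amortized\\
\cite{Fan26} & $k$ centers & $O((1+\log\Delta)^3)$ & Worst case\\
Corollary~\ref{cor:exponent} & $m$ labels, $k$ and $m$ fixed
 & $\Theta(n^{1/\lfloor(m-1)/(k-1)\rfloor})$ & Both\\
Corollary~\ref{cor:exponent} & $\lfloor ck\rfloor$ labels,
 $c\notin\mathbb Z$ & $\Theta((n/k)^{1/\lfloor c\rfloor})$ & Both\\
Theorem~\ref{thm:many} & $k\log^4n$ labels, $k\ge\log n$
 & $\Theta(\log J/\log\log n)\pm O(1)$ & Amortized\\
\bottomrule
\end{tabular}
\caption{Center changes and client reassignments for constant-factor
dynamic $k$-median, under the hypotheses of the stated results.}
\end{table}

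\subsection{Main Technical Ingredients}

\paragraph{Optimizing a window of ranks.}
With few labels, we keep $h$ solutions that change at different speeds.
Sort the clients by connection cost. Each solution optimizes only a window
of positions in this order. The windows have bounded overlap, so the
approximation factor does not grow with $h$.

\paragraph{Borrowing one label.}
These solutions would use $hk$ labels, whereas the lower bound changes
exponent at $h(k-1)+1$. We close the gap by letting the largest cluster of
each faster solution use the labels of the slowest one. Most clients of
that cluster are served well by both solutions, and they pay for the
detour.

\paragraph{Removing the dependence on $n$.}
With many labels, we first move the clients to
$k\operatorname{poly}(\log n,\log\Delta)$ locations, making one amortized
change per update. We then group locations of similar weight and label
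each group by an algorithm whose cost is logarithmic in the group's size.

\paragraph{Organization.}
Section~\ref{sec:overview} outlines four steps, which Part~II carries out
in order. Part~III treats squared distances.

\subsection{Relation to Earlier Work}

Explicit partitions into $\wtO(k)$ clusters are maintained inside the
algorithms of~\cite{BCLP23,Fan26}. Corollary~\ref{cor:labels} shows that
such a partition needs $\Omega(k\log(n/k)/\log\log n)$ clusters if it
makes polylogarithmically many reassignments. Polylogarithmic amortized
recourse is known for dynamic facility location~\cite{BLP22}, where the
number of clusters is not capped.

For insertions alone, Liberty, Sriharsha and Sviridenko~\cite{LSS16} build
on~\cite{Mey01} to label points irrevocably, with
$O(k\log n\log(n\Delta))$ clusters and an $O(\log n)$ approximation for
$k$-means. Moseley, Newman and Pruhs~\cite{MNP23} use $k$ irrevocable
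labels and compare with a given cost budget. Label-consistent and
map-consistent clustering (see~\cite{GGMN26}) optimize a single transition
under a reassignment budget. We know of no published bounds for the fully
dynamic trade-off studied here.

Several ideas come from earlier work. The two regimes resemble the
trade-offs for decomposable searching problems~\cite{BS80,Meh81}, and the
merge tree of Lemma~\ref{lem:tree} and the block schedule of
Lemma~\ref{lem:blocks} follow that literature. Our lower bounds, however,
assume nothing about how the algorithm is organized. Rapidly growing
distances are a standard way to force a clustering; see, for
example,~\cite{BM21}. Step~2 adapts the budget-preserving migration
of~\cite{Fan26} to labels, and its rank windows play the role of tail
packing there. Step~3 uses the density nets of~\cite{CDG06}.

\section{Proof Overview}\label{sec:overview}

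\paragraph{Step 1: Two hard instances.}
The first instance stacks $h+1$ levels of $k-1$ groups. Higher levels are
farther away and have fewer clients, so they are cheap to insert and
delete. The top level always needs its own labels, but there are too few
labels to keep all levels apart. The second instance forces clusters to
merge along a tree, using one distance scale per leaf.

\paragraph{Step 2: Tracks.}
A track maintains one $k$-median solution and flags the clients that it
cannot serve well. Each client belongs to the first track that does not
flag it. A faster track has fewer clients, so it can relabel them during
its shorter epochs. This proves Theorem~\ref{thm:few}(ii).

\paragraph{Step 3: Blocks.}
With more labels, we periodically collect the most expensive clients into
a block with its own centers. For a branching factor $b$, this takes
$O(1+\log_b(n/k))$ amortized reassignments.

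\paragraph{Step 4: Few locations and composition.}
We reduce the number of distinct locations and run Step~3 on the result.
This proves Theorem~\ref{thm:many}(ii).

\part{The Four-Step Proof}

\section{Step 1: Two Hard Instances}

Both constructions constrain the algorithm only through the following
observation.

\begin{lemma}[Forced separation]\label{lem:sep}
Suppose the live clients are partitioned into at most $k$ sets of diameter
at most $w$. If all distances between different sets are positive and at
least $2\alpha nw$, then no label of an $\alpha$-approximate labeling
appears in two sets.
\end{lemma}
\begin{proof}
One center per set gives $\OPT_k\le nw$. Two clients from different sets
with a common center pay at least their distance, which exceeds
$\alpha nw$.
\end{proof}

\subsection{Nested Levels}

\begin{lemma}[Nested levels]\label{lem:levels}
Put $q=k-1$. Let $H\ge1$ and $B\ge2$ be integers with $2kB^H\le n$ and
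$g:=(H+1)q+1-m\ge1$. There is an instance on the line, with aspect ratio
$(\alpha n)^{O(H)}$, that forces at least $gB/(2qH)$ amortized
reassignments.
\end{lemma}
\begin{proof}
\emph{The instance.} Let $\Lambda=3\alpha nk$. For $0\le j\le H$, level
$j$ has $q$ \emph{groups} of $B^{H-j}$ clients each, located at
$\Lambda^j,2\Lambda^j,\dots,q\Lambda^j$. Level $0$ has one more group of
$B^H$ clients at the origin. There are $m+g$ groups and at most $2kB^H$
clients.

Suppose that exactly the levels $0,\dots,j$ are present. If $j\ge1$, apply
Lemma~\ref{lem:sep} to the groups of level $j$ and the union of the lower
levels, with $w=q\Lambda^{j-1}$. If $j=0$, apply it to the $k$ groups,
with $w=0$. In both cases,
\begin{equation}\label{eq:exposed}
 \text{a client of level $j$ shares no label with a client of another
 group.}
\end{equation}

For $0\le j<H$, a \emph{$j$-excursion} starts with exactly the levels
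$0,\dots,j$ present. It inserts level $j+1$, performs $B$ consecutive
$(j+1)$-excursions if $j+1<H$, and deletes level $j+1$. Our sequence
inserts level $0$ and then repeats $0$-excursions indefinitely.

Fix one $0$-excursion. It contains $B^j$ $j$-excursions, each of which
spends $2qB^{H-j-1}$ updates on level $j+1$. Its length is thus
$2qHB^{H-1}$. A \emph{peak} is a time at which all levels are completely
present. Each $j$-excursion contains $B^{H-1-j}$ peaks.

\emph{One peak.} At a peak, call a client of level $j<H$ \emph{moved} if
it has been reassigned since the enclosing $j$-excursion began. Clients of
level $H$ are not called moved. We claim that unmoved clients $x,y$ of
different groups have different labels. Let $x$ have level $j$, and let
the level of $y$ be at most $j$. If $j=H$, use \eqref{eq:exposed} at the
peak. Otherwise, \eqref{eq:exposed} held when the enclosing $j$-excursion
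began. The enclosing excursion for the level of $y$ began no later, so
neither client has been reassigned since then. This proves the claim.
Hence at most $m$ groups contain an unmoved client, and at least $g$
groups consist entirely of moved clients.

\emph{Counting.} An entirely moved group of level $j$ accounts for
$B^{H-j}$ reassignments inside one $j$-excursion. This pair of a group and
an excursion is counted at no more than $B^{H-1-j}$ peaks, and different
pairs account for different reassignments. The $B^{H-1}$ peaks therefore
yield at least $B\cdot gB^{H-1}$ reassignments. Divide by the length of
the $0$-excursion. Repetition makes the initial insertions negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}(i)]
Take $H=h$ and $B=\lfloor(n/2k)^{1/h}\rfloor$. Then $g=k-1-s$, $B\ge2$,
and $B\ge(n/k)^{1/h}/4$.
\end{proof}

\begin{corollary}[Labels needed for a given budget]\label{cor:labels}
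Let $n\ge4k$ and $r\ge1$, and let the aspect ratio be unrestricted. For
any $\alpha$, an $\alpha$-approximate algorithm with $r$ amortized
reassignments needs $\Omega(k\log(n/k)/\log(r+1))$ labels.
\end{corollary}
\begin{proof}
Let $h=\lfloor(m-1)/(k-1)\rfloor$, $H=2h$, and
$B=\lfloor(n/2k)^{1/H}\rfloor$. Then $g\ge hq$, so either $B<2$ or
Lemma~\ref{lem:levels} gives $r\ge B/4$. In both cases
$(n/2k)^{1/(2h)}<4r+1$. Solve for $h$ and use $m>h(k-1)$.
\end{proof}

\subsection{A Merge Tree}

\begin{lemma}[Merge tree]\label{lem:tree}
Let $1\le D\le k-1$ and $b\ge4(D+1)m/k$ be integers, put $N=b^D$, and
suppose $kN\le n$. There is an insertion-only instance on the line, with
aspect ratio at most $(2\alpha nN)^N$, that forces at least $D/2$
amortized reassignments.
\end{lemma}
\begin{proof}
\emph{The instance.} Take a complete ordered $b$-ary tree of depth $D$,
and let $\Lambda=2\alpha nN$. Exactly $N-1$ nodes have a left sibling.
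Number them $0,\dots,N-2$ in postorder. Place the leaves on the line from
left to right, with a gap of length $\Lambda^i$ just before the first leaf
of node $i$. Place $c=\lfloor k/(D+1)\rfloor$ copies of this configuration
side by side, with gaps $\Lambda^{N-1}$ between them. The diameter is at
most $\Lambda^N$, and $cb\ge2m$.

In round $\ell$, insert one client at the $\ell$th leaf of every copy.
After the round, cut the line between the copies and at the gaps of the
numbered ancestors of leaf $\ell$, including the leaf itself. This gives
at most $c(D+1)\le k$ sets. Any other gap between live clients of one copy
belongs to a node whose leaves all precede $\ell$. Such a node precedes
every ancestor of $\ell$ in postorder. Each cut gap is therefore at least
$\Lambda$ times every uncut gap, and Lemma~\ref{lem:sep} shows that no
label crosses a cut.

\emph{Counting.} A node is \emph{completed} by the round that inserts its
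last leaf. Consider the completion of an internal node $u$. Its clients
form $cb$ equal groups, one for each copy and each child $v$ of $u$. Call
a client below $v$ moved if it has been reassigned since $v$ was
completed.

Unmoved clients of different groups have different labels. For different
copies this holds after every round. For children $v$ and $v'$ in one
copy, with $v'$ later, their labels differed when $v'$ was completed, and
neither has changed since. Thus at most $m\le cb/2$ groups contain an
unmoved client, and at least half of the clients below $u$ are moved.

For a fixed client, the intervals between the completions of consecutive
ancestors are disjoint. Summing over $u$ gives at least $DcN/2$
reassignments during $cN$ updates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}(i)]
Let $\mu=m/k$ and $b=\lceil\mu^2\rceil\le\mu^3$. Let $D$ be the largest
integer with $b^{D+1}\le J$, so $D\ge\rho/3-2$. There is nothing to prove
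if $D\le0$. Otherwise $D+1\le\log n\le k$, $b\ge4(D+1)\mu$, and $kN\le n$.
Also $2\alpha nN\le n^4$, and
$4N\log n\le4\log n\cdot\log(2\Delta)/b\le\log\Delta$. Apply
Lemma~\ref{lem:tree}.
\end{proof}

\section{Step 2: Tracks and Worst-Case Reassignments}\label{sec:tracks}

We use tracks $1,\dots,h$ with rates $\gamma_1,\dots,\gamma_h$. The rates
are chosen at the end of the section and satisfy
\[
 \gamma_0=1,\qquad \gamma_1\le1/100,\qquad \gamma_j\le\gamma_{j-1}/2.
\]
There are two versions. In the \emph{plain} version, each track has $k$
labels. In the \emph{borrowing} version, tracks $2,\dots,h$ have $k-1$
labels each, and we also require $\gamma_1\le1/(100k)$.

\subsection{Snapshots and Rank Windows}

Sort the distances $d(x,C)$, $x\in P$, in nonincreasing order and pad them
with zeros. Let $W_{z,w}(P,C)$ be the sum of the entries in positions
$z+1,\dots,z+w$.

\begin{lemma}[Static windows]\label{lem:static}
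For an absolute constant $\beta$, given $P$, $z<|P|$, and $w\ge1$, one can
find in polynomial time a set $C$ of at most $k$ centers such that
$W_{z,w}(P,C)\le\beta W_{z,w}(P,O)$ for all $O\subseteq X$ with
$1\le|O|\le k$.
\end{lemma}
\begin{proof}
Robust ordered $k$-median asks for $k$ facilities and a prescribed number
of served clients. It minimizes the inner product of their decreasingly
sorted connection costs with a given nonnegative, nonincreasing vector.
Deng and Zhang give a polynomial-time
$127$-approximation~\cite[Theorem~5]{DZ20}. Serve $|P|-z$ clients, give
weight one to the first $w$ positions and zero to the rest, and allow
facilities at client locations. Moving each center of $O$ to its nearest
client at most doubles every distance, so $\beta=254$ suffices. Exhaustive
search would give $\beta=2$.
\end{proof}

Fix a track $j$ and write $\gamma=\gamma_j$. The track takes snapshots at
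times $0=t_0<t_1<\cdots$, where
\[
 p_i=|P_{t_i}|,\qquad \ell_i=\lfloor\gamma p_i\rfloor,\qquad
 t_{i+1}=t_i+\ell_i+1.
\]
\emph{Epoch $i$} consists of the times $t_i,\dots,t_i+\ell_i$. Let $C_i$
be given by Lemma~\ref{lem:static} for $P_{t_i}$, with
$z_i=\lfloor5\gamma p_i\rfloor$ and $w_i=\lceil\gamma_{j-1}p_i\rceil$. If
$p_i=0$, let $C_i$ be any one location. The \emph{exceptional set} $G_i$
contains the $z_i$ clients of the snapshot farthest from $C_i$, together
with all clients inserted after $t_i$. Snapshot $i$ is \emph{current}
throughout epoch $i$, and at all times of epoch $i+1$ except the last.

\begin{lemma}[Age]\label{lem:age}
If snapshot $i$ is current at time $t$, then $t-t_i\le3\gamma p_i$.
Consequently $0.97p_i\le|P_t|\le1.03p_i$, and at most $8\gamma p_i$
members of $G_i$ have appeared by time $t$.
\end{lemma}
\begin{proof}
This is clear in epoch $i$. Otherwise $\ell_{i+1}\ge1$, so
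$\gamma p_{i+1}\ge1$ and
$p_{i+1}\le p_i+\ell_i+1\le(1+\gamma)p_i+\gamma p_{i+1}$. Hence
$p_{i+1}\le2p_i$ and $t-t_i\le\ell_i+\ell_{i+1}\le3\gamma p_i$.
\end{proof}

Fix a time $t$ and put $p=|P_t|$. Let $O$ attain $F_k(P_t)$, with
connection distances $\delta_1\ge\delta_2\ge\cdots$, padded with zeros.
Define
\[
 V_j=\sum_{\gamma_jp<a\le32\gamma_{j-1}p}\delta_a.
\]
Since $32\gamma_{j+5}\le\gamma_j$, every index $a$ occurs in at most six
of these sums. Therefore
\begin{equation}\label{eq:overlap}
 \sum_{j=1}^hV_j\le6F_k(P_t).
\end{equation}

\begin{lemma}[Cost of a window]\label{lem:window}
Let snapshot $i$ of track $j$ be current at time $t$. Every
$Y\subseteq P_t\setminus G_i$ with $|Y|\le20\gamma_{j-1}p$ satisfies
$\sum_{x\in Y}d(x,C_i)\le21\beta V_j$.
\end{lemma}
\begin{proof}
Assume $Y\ne\varnothing$, so that $20\gamma_{j-1}p\ge1$. By
Lemma~\ref{lem:age}, $|Y|\le21w_i$ and $w_i\le22\gamma_{j-1}p$. The
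clients of $Y$ belong to the snapshot and are not among its $z_i$ farthest
clients. Their cost is therefore at most
\[
 21W_{z_i,w_i}(P_{t_i},C_i)\le21\beta W_{z_i,w_i}(P_{t_i},O).
\]
At most $e=t-t_i$ snapshot clients have been deleted. For $a>e$, the $a$th
largest distance to $O$ in the snapshot is thus at most $\delta_{a-e}$.
Moreover, $z_i+1-e>2\gamma_jp_i\ge\gamma_jp$. Hence
$W_{z_i,w_i}(P_{t_i},O)$ is at most the sum of the first $w_i$ values
$\delta_a$ with $a>\gamma_jp$. Their indices are at most
$23\gamma_{j-1}p$, so this sum is at most $V_j$.
\end{proof}

\subsection{Migration and the Published Labels}

Each track maintains a set of \emph{flagged} clients. It also gives every
live client $x$, flagged or not, a \emph{target} center $\sigma_j(x)$.
Centers from different snapshots are treated as distinct objects. In a
track with $k-1$ labels, the center of $C_i$ that is nearest for the most
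snapshot clients is \emph{borrowed}. All other centers are \emph{owned}.
Only owned centers hold labels.

At the end of epoch $i-1$, the flagged clients are the live members of
$G_{i-1}$, every client $x$ targets its nearest center $a(x)\in C_{i-1}$,
and the owned centers hold distinct labels. For an owned $a\in C_{i-1}$,
let $f(a)$ be its nearest center in $C_i$. For a borrowed $a$, let
$f(a)=a$. Epoch $i$ performs the following stages.
\begin{enumerate}[label=\textbf{Stage \arabic*.},leftmargin=5em]
\item Flag the $z_i$ exceptional clients of the snapshot, one at a time.
\item For each owned $c\in C_i$ with $f^{-1}(c)\ne\varnothing$, choose one
$a\in f^{-1}(c)$. Transfer the label of $a$, and all clients targeting
$a$, to $c$. This stage is done at once and changes no client's label.
\item One at a time, retarget each client that still targets an owned
center $a\in C_{i-1}$ to $f(a)$.
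\item Release the labels still held by $C_{i-1}$, which are now empty, and
give labels to the remaining owned centers of $C_i$. One at a time,
retarget each client to its nearest center in $C_i$.
\item Unflag the clients outside $G_i$, one at a time.
\end{enumerate}
Deleted clients are skipped. An inserted client $x$ is flagged
immediately. Its first target is $a(x)$ before Stage~2, $f(a(x))$ from
then until Stage~4 begins, and its nearest center in $C_i$ afterwards. The
track never needs more labels than it has. As in the migration lemma
of~\cite{Fan26}, the triangle inequality gives
\begin{equation}\label{eq:migration}
 d(x,f(a(x)))\le2d(x,C_{i-1})+d(x,C_i).
\end{equation}

\paragraph{Published labels.}
A client \emph{belongs} to the first track $j$ that does not flag it. If
$\sigma_j(x)$ is owned, the client takes the label of $\sigma_j(x)$. If
$\sigma_j(x)$ is borrowed, the client takes the label of $\sigma_1(x)$,
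which is always owned. A client flagged by all tracks has a singleton
label and cost zero.

\paragraph{Quotas.}
In each update, the tracks advance in the order $1,\dots,h$. Every flag
operation in Stages~1 and~5 is \emph{charged}. A retargeting in Stage~3
or~4 of track $j$ is charged if $j=1$ or if track $j-1$ flags the client.
Track $j$ pauses when its next operation would exceed a quota of
$\lceil K\gamma_{j-1}/\gamma_j\rceil$ charged operations in this update,
where $K$ is a large absolute constant.

Every reassignment is caused by a charged operation on that client.
Indeed, a client whose flags do not change keeps its track $j$ or its
singleton. Its label can then change only through Stage~3 or~4 of track
$1$ or track $j$, and these retargetings are charged. Each update
therefore makes
\begin{equation}\label{eq:quota}
 O\Bigl(\sum_{j=1}^h\gamma_{j-1}/\gamma_j\Bigr)
\end{equation}
reassignments.

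\begin{lemma}[Deadlines and invariants]\label{lem:deadline}
Every epoch finishes its five stages. After each update $t$, the following
hold for every track $j$.
\begin{enumerate}[label=(\alph*)]
\item Each flagged client lies in $G_i$ for a current snapshot $i$. In
particular, at most $20\gamma_j|P_t|$ clients are flagged.
\item There is a set $I_j$ of one or two current snapshots such that all
live members of $\bigcup_{i\in I_j}G_i$ are flagged, and every live client
$x$ satisfies
\[
 \sigma_j(x)\in\bigcup_{i\in I_j}C_i,\qquad
 d(x,\sigma_j(x))\le2\sum_{i\in I_j}d(x,C_i).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the track, and within a track on the epoch.

\emph{Deadlines.} Epoch $i$ has at most $z_i+z_{i-1}+\ell_{i-1}+1$ flag
operations. This is $O(\ell_i+1)$, because $p_{i-1}\le2(p_i+1)$. Stages~3
and~4 retarget each client at most twice. For $j=1$, this gives $O(p_i)$
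charged retargetings.

Let $j\ge2$. An epoch of track $j-1$ that starts in $(t_i,t_i+\ell_i]$ has
a snapshot of size at least $p_i/2$. It lasts at least $\ell_i+1$ updates,
so there is at most one such epoch. Thus at most three snapshots of track
$j-1$ are current at some time during epoch $i$. By Lemma~\ref{lem:age},
each has size at most $1.05p_i$ and contributes at most $9\gamma_{j-1}p_i$
exceptional clients while it is current. By (a) for track $j-1$, there are
$O(\gamma_{j-1}p_i)$ charged retargetings.

Since $p_i<(\ell_i+1)/\gamma_j$, the epoch has
$O((\ell_i+1)\gamma_{j-1}/\gamma_j)$ charged operations in either case.
Its $\ell_i+1$ quotas suffice.

\emph{Invariants.} While the stages are unfinished, snapshots $i-1$ and
$i$ are both current, and all flagged clients lie in $G_{i-1}\cup G_i$.
Afterwards they lie in $G_i$. Lemma~\ref{lem:age} gives (a). For (b), take
$I_j=\{i-1\}$ before Stage~2, $I_j=\{i\}$ after Stage~4, and
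$I_j=\{i-1,i\}$ in between. The distance bound follows from
\eqref{eq:migration}.
\end{proof}

\subsection{Approximation and the Label Count}

\begin{lemma}[Approximation]\label{lem:trackcost}
In both versions, the published labeling costs $O(\beta)F_k(P_t)$.
\end{lemma}
\begin{proof}
Let $Y_j$ be the set of clients belonging to track $j$. Then
$|Y_j|\le20\gamma_{j-1}p$, and $Y_j$ avoids $G_i$ for all $i\in I_j$.
Lemmas~\ref{lem:window} and~\ref{lem:deadline} give
\begin{equation}\label{eq:owned}
 \sum_{x\in Y_j}d(x,\sigma_j(x))\le84\beta V_j.
\end{equation}
Together with \eqref{eq:overlap}, this bounds the cost of all clients with
owned targets.

Now fix $j\ge2$ and $i\in I_j$ in the borrowing version. Let $c$ be the
borrowed center of $C_i$, and let $Y\subseteq Y_j$ contain the clients
with target $c$. Let $A$ contain the clients of snapshot $i$ that have
nearest center $c$, are still live, lie outside $G_i$, and are not flagged
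by track $1$. Since $\gamma_1\le1/(100k)$,
\[
 |A|\ge p_i/k-8\gamma_jp_i-20\gamma_1p
 \ge0.97p/k-29\gamma_1p\ge20\gamma_1p.
\]
Hence $|Y|/|A|\le\gamma_{j-1}/\gamma_1\le2^{2-j}\le1$.

Let $C'$ be the center set of a snapshot of track $1$ in $I_1$. For
$x\in Y$ and $y\in A$, we have $d(x,C')\le d(x,c)+d(y,C_i)+d(y,C')$.
Average over $y$ and sum over $x$:
\[
 \sum_{x\in Y}d(x,C')\le\sum_{x\in Y}d(x,c)
 +\frac{|Y|}{|A|}\sum_{y\in A}d(y,C_i)
 +\frac{|Y|}{|A|}\sum_{y\in A}d(y,C').
\]
The first term is at most $84\beta V_j$ by \eqref{eq:owned}. The second is
at most the cost of the $|Y|$ members of $A$ farthest from $C_i$, so
Lemma~\ref{lem:window} bounds it by $21\beta V_j$. The same lemma for
track $1$ bounds the third by $2^{2-j}\cdot21\beta V_1$.

A client of $Y$ actually pays $d(x,\sigma_1(x))$. By
Lemma~\ref{lem:deadline}(b), this is at most twice the sum of $d(x,C')$
over the at most two choices of $C'$. Sum over $i$ and $j$, and apply
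\eqref{eq:overlap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}(ii)]
Put $B=(n/(s+1))^{1/h}\ge2$ and $\gamma_j=\gamma_1B^{1-j}$ for $j\ge1$.
Use the borrowing version with $\gamma_1=1/(100\max\{k,B\})$. The tracks
have $h(k-1)+1$ labels in total. The number of singletons is an integer
that is at most $20\gamma_hn\le(s+1)/5$, and hence at most $s$. The bound
\eqref{eq:quota} is $O(hB+k)$.

If $s\ge2h$, use the plain version with $\gamma_1=1/(100B)$. It needs at
most $hk+(s+1)/5\le m$ labels, and \eqref{eq:quota} is $O(hB)$.
Lemma~\ref{lem:trackcost} gives the approximation in both cases.
\end{proof}

\section{Step 3: Density Nets and Blocks}

With more than $k$ centers, one can serve almost all clients nearly as
well as every $k$-center set does. Such centers stay useful when the
optimum changes.

\begin{lemma}[Density net, after~\cite{CDG06}]\label{lem:net}
For a nonempty client set $Y$ and an integer $q\ge1$, one can find a set
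$S$ of at most $\max\{1,|Y|/q\}$ centers with the following property. For
every $O$ with $|O|\le k$ and every $\lambda>0$, at most $k(q-1)$ clients
$x\in Y$ have both $d(x,O)\le\lambda$ and $d(x,S)>4\lambda$.
\end{lemma}
\begin{proof}
If $|Y|<q$, take any one center. Otherwise, let $r(x)$ be the least radius
of a closed ball around $x$ that contains at least $q$ clients of $Y$.
Scan the clients by increasing $r(x)$. Keep a client if its ball shares no
client with a ball already kept. Then $|S|\le|Y|/q$ and $d(x,S)\le2r(x)$.
If a ball of radius $\lambda$ around a point of $O$ contains at least $q$
clients of $Y$, each of them has $r(x)\le2\lambda$. The other such balls
contain at most $k(q-1)$ clients in total.
\end{proof}

\begin{lemma}[Blocks]\label{lem:blocks}
Let $b\ge2$ be an integer, and let $D\ge0$ be the least integer with
$kb^{D+1}\ge n$. A deterministic algorithm maintains a labeling of cost at
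most $16F_k(P_t)$ with at most $6kb^2(D+1)$ labels and $10(D+1)$ amortized
reassignments.
\end{lemma}
\begin{proof}
\emph{The algorithm.} Put $\tau_j=kb^{j+1}$ for $j\ge-1$. A \emph{block}
of level $j\in\{0,\dots,D\}$ is a fixed set of at most $5\tau_j$ clients
together with its net $S$ for $q=b^j$. Each net point has a label. The
\emph{price} of a client is the minimum of $d(x,S)$ over the existing
blocks that contain it, and is infinite if there are none. A client takes
a label attaining its price, with ties broken in a fixed order. A client
in no block has a singleton label.

After an update $t$ divisible by $\tau_0$, let $i\le D$ be maximal with
$\tau_i\mid t$. Discard all blocks of level less than $i$, and also the
block of level $D$ if $i=D$. Then, for $j=i,i-1,\dots,0$, create a block
of level $j$ from the $5\tau_j$ live clients of highest current price, or
from all clients if there are fewer. Time $0$ creates empty blocks.

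A block of level $j$ is discarded only at a multiple of $\tau_{j+1}$, or
of $\tau_D$ if $j=D$. A new block of level $D$ contains every client. By
induction on time, a new block of level $j<D$ finds at most $\tau_j$
clients of infinite price and takes all of them. Every live client then
lies in a block of level at least $j$.

\emph{Labels and reassignments.} Each level has at most $b$ blocks with at
most $5kb$ labels each, and there are fewer than $kb$ singletons. Creating
or discarding a block of level $j$ reassigns at most $5\tau_j$ clients,
and one such block is created every $\tau_j$ updates. This gives both
resource bounds.

\emph{Cost.} Fix $t$, a set $O$ attaining $F_k(P_t)$, and $\lambda>0$.
Call a client \emph{far} if $d(x,O)>\lambda$, and let $f$ be the number of
far clients in $P_t$. At any moment, a live client is \emph{bad} if it is
not far and its price exceeds $4\lambda$. Let $j^*\ge0$ be minimal with
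$f\le\tau_{j^*}$. Let $t_j$ be the last multiple of $\tau_j$ not exceeding
$t$.

We claim that, for $j=D,\dots,j^*$, the block of level $j$ created at time
$t_j$ contains every client whose price exceeded $4\lambda$ just before
its creation. This is clear for $j=D$. Suppose that it holds for some
$j\ge1$. By Lemma~\ref{lem:net}, at most $kb^j=\tau_{j-1}$ clients are bad
just after this creation. All blocks existing at that moment have level at
least $j$ and survive through time $t$.

A client inserted after $t_j$ enters a block of level $j-1$ at the next
multiple of $\tau_{j-1}$. Fewer than $b$ such blocks are created by time
$t$. They all survive through time $t$, and each contains at most
$\tau_{j-2}$ bad clients. At most $\tau_{j-1}$ further clients are waiting
to enter one. Therefore,
\begin{equation}\label{eq:bad}
 \text{from this creation through time $t$, at most $3\tau_{j-1}$ clients
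 are bad at any moment.}
\end{equation}
If $j>j^*$, then at most $f+\tau_{j-1}\le2\tau_{j-1}$ live clients are far
at time $t_{j-1}$. By \eqref{eq:bad}, at most $5\tau_{j-1}$ prices exceed
$4\lambda$ when the block of level $j-1$ is created at that time. This
proves the claim.

If $j^*\ge1$, then \eqref{eq:bad} leaves at most $3\tau_{j^*-1}<3f$ bad
clients at time $t$. If $j^*=0$, then no client is bad at the end of
update $t_0$, because $q=1$, and all later clients are singletons of cost
zero. In both cases,
\begin{equation}\label{eq:tail}
 \#\{x\in P_t:x\text{ pays more than }4\lambda\}
 \le4\,\#\{x\in P_t:d(x,O)>\lambda\}.
\end{equation}
Integrating over $\lambda$ gives the factor $16$.
\end{proof}

\section{Step 4: Few Locations and Composition}

We now replace $n/k$ in Lemma~\ref{lem:blocks} by a polynomial in $\log n$
and $L=\log(2\Delta)$. We first handle a single distance scale with so few
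changes that all scales can be run together.

\subsection{One Distance Scale}

Put $R=\lfloor\log n\rfloor+1$.

\begin{lemma}[Partial assignment]\label{lem:scale}
Let $\nu>0$ and $0<\varepsilon\le1$. A deterministic algorithm keeps at
most $R\lceil7k/\varepsilon\rceil$ centers and attaches some clients to
centers within distance $6\nu$. For every $O$ with $|O|\le k$, the number
of unattached clients is at most $2\,\#\{x\in P_t:d(x,O)>\nu\}$. During
the first $T$ updates, the attachments of existing clients change at most
$\varepsilon RT$ times.
\end{lemma}
\begin{proof}
\emph{The algorithm.} For each \emph{rank} $i\in\{0,\dots,R-1\}$, keep a
list $S_i$ of at most $M=\lceil7k/\varepsilon\rceil$ centers. Let $e_i$ be
the number of updates since rank $i$ was last reset, or since the start.
To \emph{place} a client $x$, give it the rank $i$ for which the number of
live clients within distance $2\nu$ of $x$ lies in $[2^i,2^{i+1})$. Attach
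$x$ to a center of $S_i$ within distance $6\nu$ if there is one.
Otherwise, if $|S_i|<M$, append the location of $x$ to $S_i$ and attach
$x$ to it. In the remaining case, leave $x$ unattached.

An inserted client is placed at once. After each update, visit every rank
$i$ once. If at most $\varepsilon e_i$ live clients have rank $i$,
\emph{reset} it: empty $S_i$, set $e_i=0$, and place those clients again.
Each rank causes at most $\varepsilon T$ repeated placements. A reset
cannot decrease the population of another rank. Thus, after every update,
each rank has $e_i=0$ or more than $\varepsilon e_i$ clients.

\emph{Unattached clients.} Let $f=\#\{x\in P_t:d(x,O)>\nu\}$, and let $i$
be the largest rank of an unattached client. A ball of radius $\nu$
contains fewer than $2^{i+1}$ live clients of rank at most $i$, because
the last of them to be placed counted all the others. The number $U$ of
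live clients of rank at most $i$ therefore satisfies
\begin{equation}\label{eq:ranks}
 U\le f+k2^{i+1}.
\end{equation}
It suffices to show that $f\ge k2^{i+1}$.

If $e_i\ge4k2^i/\varepsilon$, then $U>\varepsilon e_i\ge4k2^i$, and
\eqref{eq:ranks} gives the claim. Suppose instead that
$e_i<4k2^i/\varepsilon$. Since a client of rank $i$ is unattached,
$|S_i|=M$. Each center of $S_i$ had at least $2^i$ live clients within
distance $2\nu$ when it was appended. The centers are more than $6\nu$
apart, so these $M$ client sets are more than $2\nu$ apart. At most $k$ of
them come within distance $\nu$ of $O$, and at most $e_i$ of their members
have been deleted. Hence $f\ge(M-k)2^i-e_i\ge k2^{i+1}$.
\end{proof}

\begin{lemma}[Few locations]\label{lem:locations}
A deterministic algorithm maintains a map $\pi:P_t\to X$ with at most
$n'=O(kL^2\log^2n)$ distinct values and with
$\sum_{x\in P_t}d(x,\pi(x))\le48F_k(P_t)$. During the first $T$ updates,
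the images of existing clients change at most $T$ times.
\end{lemma}
\begin{proof}
Run Lemma~\ref{lem:scale} for $\nu_j=2^{j-3}$, where
$0\le j\le E=\lceil\log\Delta\rceil+3$, with $\varepsilon=1/((E+1)R)$.
Since $\nu_E\ge\Delta$, every client is attached at scale $E$. Let
$\pi(x)$ be the center of $x$ at the first scale at which it is attached.
The bounds on the values and on the changes follow from the choice of
$\varepsilon$.

Clients attached at scale $0$ have cost zero, because $6\nu_0<1$. A client
first attached at scale $j+1$ pays at most $12\nu_j$ and is unattached at
scale $j$. For an optimal $O$, the total cost is thus at most
\[
 \sum_j24\nu_j\,\#\{x\in P_t:d(x,O)>\nu_j\}\le48F_k(P_t).\qedhere
\]
\end{proof}

\subsection{Composition}

\begin{proof}[Proof of Theorem~\ref{thm:many}(ii)]
Put $\mu=m/k$, $b=\lfloor\mu^{1/8}\rfloor\ge2$, and $n''=\min\{n,n'\}$.
Let $D$ be the parameter of Lemma~\ref{lem:blocks} for $n''$ clients.
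Since $n''/k=O(J^2\log^2n)$ and $\mu\ge\log^4n$, we have $D+1=O(1+\rho)$.

\emph{The algorithm.} Maintain the map $\pi$ of
Lemma~\ref{lem:locations}, and give each location $y$ the weight
$|\pi^{-1}(y)|$. The locations of positive weight are divided among
unit-weight instances $Q_0,\dots,Q_R$. After each update, first delete
from each $Q_i$ the locations whose weights have left the interval
$(2^{i-1},2^{i+1})$. Then insert every location of weight $w>0$ that lies
in no instance into $Q_i$, where $i$ is the integer nearest to $\log w$.
Each instance has at most $n''$ points.

Run Lemma~\ref{lem:blocks} on every $Q_i$, with disjoint label sets. A
client $x$ takes the label of $\pi(x)$. For large $n$, the number of
labels is $O(kb^2\log^2n)=O(k\mu^{3/4})\le m$.

\emph{Reassignments.} During $T$ updates, the weights change by at most
$3T$ in total. Consider the insertion of a location into $Q_i$ with weight
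$w$. Since its previous insertion, or since the start, its weight has been
zero or has changed by a factor of at least $\sqrt2$. It has therefore
changed by at least $w/4=\Omega(2^i)$. Each deletion from $Q_i$ matches an
earlier insertion. If $T_i$ is the number of updates to $Q_i$, it follows
that $\sum_i2^iT_i=O(T)$.

A client is reassigned only if its image changes, its image enters a new
instance, or its image is reassigned within its instance. The total is at
most
\[
 T+\sum_i2^{i+1}\bigl(1+10(D+1)\bigr)T_i=O((1+\rho)T).
\]

\emph{Cost.} Let $O$ attain $F=F_k(P_t)$. Since the weights in $Q_i$ lie
between $2^{i-1}$ and $2^{i+1}$, the cost is at most
\[
 48F+\sum_i2^{i+1}\cdot16\sum_{y\in Q_i}d(y,O)
 \le48F+64\sum_{x\in P_t}d(\pi(x),O)\le(48+64\cdot49)F.\qedhere
\]
\end{proof}

\part{Extensions}

\section{Extension to Metric \texorpdfstring{$k$}{k}-Means}
\label{sec:means}

\begin{corollary}[Squared distances]
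Theorems~\ref{thm:few} and~\ref{thm:many} also hold when all connection
costs are squared. In this case, the algorithm of
Theorem~\ref{thm:few}(ii) uses exhaustive search and takes $n^{O(k)}$ time
per update.
\end{corollary}
\begin{proof}
In Lemma~\ref{lem:sep}, the optimum is at most $nw^2$. Two clients $x,y$
from different sets with a common center pay at least
$d(x,y)^2/2>\alpha nw^2$. Both lower bounds follow unchanged.

In Step~2, define $W_{z,w}$ and $V_j$ with squared distances. Exhaustive
search over client locations gives $\beta=4$. The proof of
Lemma~\ref{lem:window} uses only the order of the distances, so it applies
to their squares. Lemma~\ref{lem:trackcost} adds only pointwise distance
bounds with at most three terms, which lose a constant factor when
squared.

In Step~3, integrate \eqref{eq:tail} against $\lambda\,d\lambda$ to obtain
the factor $64$. In Lemma~\ref{lem:locations}, the sum becomes
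$\sum_j288\nu_j^2\,\#\{x:d(x,O)>\nu_j\}$, which is at most $384$ times the
optimum. The composition uses the triangle inequality twice and loses a
further constant factor. No label or reassignment count depends on the
objective.
\end{proof}

\section*{Concluding Remarks}

For constant $h$ and $\alpha$, the instances of Theorem~\ref{thm:few} have
polynomial aspect ratio. On them, the algorithm of~\cite{Fan26} changes
polylogarithmically many centers per update, while every labeling with
$O(k)$ labels must reassign $(n/k)^{\Omega(1)}$ clients per update on
average.

Some gaps remain. For growing $k$, our bounds differ when $s$ is close to
$0$ or to $k$. At $m=2k$ with $k\ge3$, for example, they are
$\Omega(\sqrt{n/k})$ and $O(\sqrt n+k)$. They also differ by a factor
$O(h^2)$ when $h$ grows. The upper bound of Theorem~\ref{thm:many} is only
amortized, and its lower bound assumes $k\ge\log n$. Finally, we do not
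know whether the optimal number $r$ of reassignments can be achieved in
$\wtO(k+r)$ time per update.

\end{document}
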